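# Network inference from noisy cascades: a stochastic Farris transform for timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a network from the epidemics that spread over it is hard for two reasons: 1) the tree of transmissions is hidden and changes from one cascade to the next, and 2) recorded infection times are wrong, by amounts whose law differs from node to node. We study both difficulties under the standard continuous-time cascade model.

With exact timestamps, $O(\log n)$ cascades are known to determine a connected bounded-degree network on $n$ nodes. Such guarantees rely on the order of the infections. It has remained open whether they survive noise large enough to scramble that order.

We show that they do. Every such network is recovered exactly from $O(\log n)$ cascades under arbitrary clock offsets and unknown light-tailed errors, including rounding and Gaussian errors of any fixed variance. The main step adds further noise, so that all nodes appear to share one clock and one error law. We also treat independent errors with arbitrarily heavy tails. There we recover triangle-free networks from $O(\log n)$ cascades up to exchanging a leaf with its neighbor, an ambiguity that cannot be removed.

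## 1 Introduction

Diseases, rumors and product adoptions travel along networks that are rarely visible. What one can record is the time at which each individual is reached. Network inference asks for the edges, given such records from several independent cascades [GLK10, GBS11].

Its sample complexity is well studied when the records are exact. Abrahao, Chierichetti, Kleinberg and Panconesi [ACKP13] recover any connected graph of maximum degree $\Delta$ from $\mathrm{poly}(\Delta)\log n$ cascades. Logarithmic bounds in related models, under correlation decay, incoherence or restricted eigenvalue conditions, appear in [NS12, DGSS14, PH15].

But a recorded time is seldom an infection time. Patients report after a delay, logs are rounded, and clocks disagree. A node may then appear to precede the node that infected it. Hoffmann and Caramanis [HC19] singled out this difficulty and noted that they could not see how to extend the earlier guarantees to it.

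They gave algorithms for a discrete-time model in which cascades die out, using polynomially many cascades. Like [AHK14], they recover the structure from *which* nodes are infected. That information is absent in the setting above, where every cascade reaches every node. There are also practical methods for noisy cascades [WL24, GOW+26] and for Hawkes processes with unsynchronized clocks [TEG+19]. To our knowledge, no logarithmic bound was known for general bounded-degree networks, even under i.i.d. Gaussian errors of known variance.

We prove such a bound without knowing the error laws. The method comes from phylogenetics. Dasarathy, Mossel, Nowak and Roch [DMNR17] estimate a species tree from many hidden gene trees when the leaves have different clocks. They condition on an observable event that fixes the hidden topology, and they cancel unknown factors by comparing logarithms of averages. They then add noise to the data so that it appears to obey a single clock, an operation they call a *stochastic Farris transform*. Here transmission trees play the part of gene trees, and reporting errors play the part of unequal leaf edges.

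Section 2 states the results and Section 3 explains the ideas. The proofs are in Appendices A–F.

## 2 Background and main results

### 2.1 Basic definitions

**Networks and cascades.** We write $u\sim v$ for adjacency, $N(u)$ for the set of neighbors, $N[u]=N(u)\cup\{u\}$, and $d(u,v)$ for graph distance. Fix $\Delta\ge2$ and $\lambda\in(0,1]$.

**Definition 1 (Network).** A network is a connected graph $G=(V,E)$ on $n$ vertices, of maximum degree at most $\Delta$, with rates $\lambda_{uv},\lambda_{vu}\in[\lambda,1]$ for each edge $uv$.

**Definition 2 (Cascade).** A source is drawn from a distribution $\pi$ on $V$ and infected at time $0$. Thereafter each infected $u$ infects each uninfected neighbor $v$ at rate $\lambda_{uv}$. We let $T_v$ be the infection time of $v$.

**Timestamps and inference problem.** We observe
$$Y_v=t_0+T_v+o_v+\xi_v,\qquad v\in V.$$
The start time $t_0$ is arbitrary in each cascade. The clock offset $o_v$ is an arbitrary constant, and $\xi_v$ is a random error. We consider two classes of errors. Set $\kappa=1000\Delta^3$.

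**Definition 3 (Noise classes).** The noise is *light at level $B$* if, for all $v$,
$$\mathbb E\big[e^{\kappa|\xi_v|}\mid T\big]\le e^{\kappa B}\quad\text{almost surely}.$$
It is *invertible with envelope $\rho$*, where $\rho$ is positive and nonincreasing, if the $\xi_v$ are independent of each other and of $T$, and $|\mathbb E e^{i\omega\xi_v}|\ge\rho(|\omega|)$ for all $v$ and all real $\omega$.

Light errors may depend on each other and on the cascade. Any errors bounded by $B$ qualify, including rounding. So do centered Gaussian errors independent of $T$ with variances at most $\sigma^2$, for $B=1+\kappa\sigma^2/2$.

Invertibility is the usual condition in deconvolution and requires no moments. It covers exponential, gamma, log-normal and Cauchy errors with parameters in compact ranges.

> *We are given the timestamps of $m$ cascades, generated from independent copies of $(T,\xi)$, together with $\Delta$, $\lambda$, and either $B$ or $\rho$. The rates, sources, start times, offsets and error laws are unknown. The goal is to recover $E$.*

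### 2.2 Main result

Our algorithm has two steps. It uses the constants
$$\theta=\frac{\kappa}{3\Delta},\qquad B'=8B+\frac4\lambda,\qquad \Lambda=e^{\kappa(B+B')},\qquad M=\frac4\lambda\log(4\Lambda),\qquad p_*=e^{-80\Delta^2M}.$$
Note that $M\ge\max\{4,1/\lambda\}$.

> **Algorithm 1: Reduction step**
>
> 1. Split the cascades into two halves. For $u,w\in V$, let $\hat o_{uw}$ be the median of $Y_w-Y_u$ over the first half.
> 2. For each cascade of the second half, draw independent $Z_w$, $w\in V$, with density $\frac\theta2e^{-\theta|z|}$.
> 3. For each such cascade and each $u$, return the vector $Y^u$ with entries $Y^u_w=Y_w-\hat o_{uw}+Z_w$.

> **Algorithm 2: Gap test**
>
> 1. For distinct $u,v$, a set $K\subseteq V\setminus\{u,v\}$ with $|K|\le2\Delta$, signs $\sigma\in\{\pm1\}^K$ and $x\in\{\pm M,\pm3M\}$, let
> $$Q_x=\{y:\ |y_u-y_v-x|\le1,\ \ \sigma_w(y_w-y_v)>4M\text{ for all }w\in K\}.$$
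> Let $\hat P_x$ be the fraction of the vectors $Y^u$ that lie in $Q_x$.
> 2. Say that $(u,v,K)$ *fires* if, for some $\sigma$ and some $x\in\{\pm M\}$,
> $$\hat P_x\ge\frac{p_*}{2\Lambda}\qquad\text{and}\qquad\hat P_{x-2M}\,\hat P_{x+2M}\le e^{-\lambda M}\hat P_x^{\,2}.$$
> 3. Declare $u\sim v$ if every $K_0\subseteq V\setminus\{u,v\}$ with $|K_0|\le\Delta$ is contained in some $K$ for which $(u,v,K)$ fires.

**Theorem 1 (Data requirement).** *There is an absolute constant $C$ with the following property. For every network, every source distribution and all light noise at level $B$, Algorithms 1 and 2 return $E$ with probability at least $1-\delta$, provided*
$$m\ge\exp\!\Big(\frac{C\Delta^5(B+1/\lambda)}{\lambda}\Big)\log\frac n\delta .$$
*The running time is $n^{O(\Delta)}m$.*

The theorem has no smallness condition on $B$. The errors may be much longer than a typical transmission, so that the recorded order of two neighbors says almost nothing.

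### 2.3 Proof idea and further results

**Reduction to a common clock.** After Algorithm 1, any translation-invariant event involving few vertices has roughly the probability it would have if the only errors were the $Z_w$. The loss is a factor $\Lambda$, which is large but constant. Algorithm 2 detects an edge through a ratio of probabilities that is exponentially small in $M$. Taking $M$ large overcomes the loss.

**Heavy tails.** A *leaf* is a vertex of degree one. A *leaf cluster* is a non-leaf, its *center*, together with its adjacent leaves, if any. To recover $G$ *up to leaf swaps* is to find the clusters and which pairs of them are adjacent. Only the choice of center within each cluster is left open.

**Theorem 2 (Arbitrary tails).** *Suppose that $G$ is triangle-free, that $\max_v\pi_v\le1/100$, and that the noise is invertible with envelope $\rho$. Then $G$ can be recovered up to leaf swaps with probability at least $1-\delta$, in time $n^{O(\Delta)}m$, provided $m\ge C(\Delta,\lambda,\rho)\log(n/\delta)$.*

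Here the running time hides a factor depending on $\Delta,\lambda,\rho$.

**Limits.** The next result shows that the factor $\log n$ in Theorem 1 is necessary, as is an exponential dependence on $B$ and on $\Delta$. It also shows that exact recovery needs a tail condition.

**Theorem 3 (Lower bounds).**

*(a) Fix $\Delta\ge4$ and $B\ge3$. If $m\le\frac14e^{\Delta B/8}\log n$, the worst-case success probability of any estimator tends to $0$ as $n\to\infty$. This holds with unit rates, no offsets and $|\xi_v|\le B$.*

*(b) Take unit rates and a leaf cluster that never contains the source. If the center's error is exponential with rate one and there are no other errors or offsets, the law of the data does not depend on which member of the cluster is the center.*

The ambiguity in (b) also arises for noisy tree-structured Ising models [KSC20].

## 3 Key ideas in the reduction

### 3.1 Preliminary step: a gap identity

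Suppose first that the times are exact. Move $T_u$ later by $s$, without passing any neighbor of $u$. Transmissions into $u$ must wait longer, and transmissions out of $u$ wait less. The likelihood is multiplied by $e^{cs}$, where $c$ is the total rate from $u$ to its later neighbors minus the total rate into $u$ from its earlier ones. So the log-likelihood is piecewise linear in $T_u$, with breaks only at the times of neighbors.

> **Key idea 1: Keep only cascades in which the other candidate neighbors are far earlier or far later than $u$ and $v$. This fixes the local order of infections despite the noise.**

This corresponds to the conditioning that fixes gene tree topologies in [DMNR17]. We slide $u$ across $v$ inside the gap. If $u\not\sim v$, the resulting probabilities form a geometric progression. If $u\sim v$, the progression breaks by a factor exponential in the step length. Gaps are rare, but their probability is bounded below independently of $n$.

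The search over supersets in Step 3 of Algorithm 2 follows a device of Bresler, Mossel and Sly [BMS08].

### 3.2 Algorithm 1: the reduction step

Errors that depend on the cascade could move probability across the boundary of the gap and fake a break. We cannot estimate such errors.

> **Key idea 2: Add noise whose tails dominate those of the unknown errors. Every node then appears to have the same known error law, up to a bounded factor in the density.**

This is our stochastic Farris transform. In [DMNR17] the added noise is tailored to each leaf. Here only the shift is tailored, and the shape is equalized by the property of the Laplace density that underlies differential privacy [DMNS06].

### 3.3 Undoing the transform

With heavy tails, an observed gap is usually caused by the noise, so we need another statistic. The classical Farris transform replaces a metric $d(u,v)$ by $d(u,v)+s_u+s_v$. It is observed in [DMNR17] that independent noise at the leaves carries out this operation on the data. We read that observation backwards.

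> **Key idea 3: At a high frequency $\omega$, a suitably weighted average of $e^{i\omega(T_v-T_u)}$ has size $\omega^{-d(u,v)}$. Independent errors multiply it by one factor per endpoint, so its logarithm is a Farris transform of the graph metric.**

We estimate the unknown $s_v$ roughly by a linear program, and then sharply by Gromov products. Reading graph distance from an exponent is familiar from short-time heat kernel asymptotics [KLM+16]. Cancelling unknown errors between characteristic functions goes back to Kotlarski [Kot67].

## 4 Concluding remarks

We have shown that logarithmically many cascades determine a bounded-degree network even when timestamp errors scramble the order of infections. Three questions remain.

1. Theorem 2 does not cover triangles. If a triangle $c,u,v$ with unit rates can be entered only through $c$, the leading Fourier coefficient for $uv$ vanishes. We do not know whether logarithmically many cascades suffice for all graphs under heavy-tailed noise.
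2. Our constants are far from practical. The exponent in Theorem 1 exceeds that in Theorem 3(a) by a factor of order $\Delta^4$ at unit rates. For independent errors, a polynomial dependence on the noise level may be possible.
3. We recover the edges but do not estimate their rates.

## A Model: basic properties

**Density.** All our statistics are unchanged by a common shift of the times. We therefore regard $T$ modulo such shifts, setting any one coordinate to zero. Changing that coordinate preserves Lebesgue measure. The standard cascade likelihood [GBS11], averaged over the source, gives the density
$$p(t)=\sum_{s\in V}\pi_s\prod_{y\ne s}h_y(t)\ \exp\Big(-\sum_{(x,y):\,x\sim y}\lambda_{xy}(t_y-t_x)_+\Big),\qquad h_y(t)=\sum_{x\sim y}\lambda_{xy}\mathbf 1\{t_x<t_y\}.\tag{1}$$
The sum in the exponent is over ordered pairs. The $s$-th term vanishes unless $t_s$ is the earliest time.

**Graphical construction.** Place independent Poisson processes of *arrows*, of rate $\lambda_{xy}$, on the ordered edges. A vertex is infected by the first arrow that reaches it from an infected neighbor. Waiting for an arrow from the earlier of two neighbors to the later one shows that
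$$\mathbb P[|T_x-T_y|>s]\le e^{-\lambda s}\qquad(x\sim y).\tag{2}$$

**Lemma 1 (Prescribing arrows).** *At a stopping time $\tau$, choose the following as functions of the past:*

- *intervals $F_w\subset(\tau,\infty)$ for some vertices $w$, of total length at most $L$;*
- *$j$ distinct ordered edges $(x,y)$, each with an interval after $\tau$ that has length at least $1/4$ and is disjoint from $F_y$.*

*With conditional probability at least $e^{-\Delta L}(\lambda/5)^j$, no arrow enters any $w$ during $F_w$, and each chosen edge carries an arrow during its interval.*

**Proof:** By the strong Markov property, these requirements concern independent parts of the Poisson processes. The total rate into a vertex is at most $\Delta$, and $1-e^{-\lambda/4}\ge\lambda/5$. ∎

## B Main theorem: proof

The proof rests on three propositions, proved in Appendices C and D. Fix $u$ and condition on the first half of the cascades. Define the *reference vector*
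$$X_w=T_w+e_w+Z_w,\qquad e_w=\begin{cases}0,&w\in N[u],\\ o_w-o_u-\hat o_{uw},&\text{otherwise.}\end{cases}$$
We will need no control of the constants $e_w$ outside $N[u]$.

**Proposition 1 (Reduction).** *Suppose the first half contains $m'$ cascades. With probability at least $1-n\Delta e^{-m'/8}$ over that half, the following holds for every $u$. For every translation-invariant set $Q$ that depends on at most $3\Delta$ coordinates,*
$$\Lambda^{-1}\,\mathbb P[X\in Q]\le\mathbb P[Y^u\in Q]\le\Lambda\,\mathbb P[X\in Q].$$

For $(u,v,K,\sigma)$ as in Algorithm 2, set
$$q_x=\mathbb P\big[X\in Q_x,\ |Z_w|\le M/4\text{ for all }w\in K\cup\{u,v\}\big].$$

**Proposition 2 (Expected version of the gap test).** *Suppose $K\supseteq N(u)\setminus\{v\}$. There is a number $c$, with $|c|\le|N(u)\setminus\{v\}|$, such that:*

*(a) if $u\not\sim v$, then $q_{x+2M}=e^{2cM}q_x$ for $x\in\{-3M,-M,M\}$;*

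*(b) if $u\sim v$, then $q_{-3M}=e^{-2(c+\lambda_{uv})M}q_{-M}$ and $q_{3M}=e^{2(c-\lambda_{vu})M}q_M$.*

**Proposition 3 (Gaps occur).** *If $u\sim v$, then for every $K$ there is a $\sigma$ with $\max\{q_{-M},q_M\}\ge e^{-78\Delta^2M}$.*

**Proof (Theorem 1):** Let $\varepsilon=e^{-82\Delta^2M}$. Since $4\Lambda=e^{\lambda M/4}$ and $\theta/4\ge83\Delta^2$, we have
$$3\Delta\Lambda e^{-\theta M/4}\le\frac\varepsilon2,\qquad\varepsilon\le\frac{p_*e^{-2\Delta M}}{8\Lambda^3}.\tag{3}$$

Algorithm 2 computes at most $4n^2(2n)^{2\Delta}$ frequencies. By Hoeffding's inequality, $O(\varepsilon^{-2}\Delta\log(n/\delta))$ cascades ensure that, with probability $1-\delta$, all are within $\varepsilon/2$ of their means and the conclusion of Proposition 1 holds. This number is within the stated bound.

Each $Q_x$ involves at most $2\Delta+2\le3\Delta$ coordinates, and $\mathbb P[|Z_w|>M/4]=e^{-\theta M/4}$. So (3) gives
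$$\Lambda^{-1}q_x-\varepsilon\le\hat P_x\le\Lambda q_x+\varepsilon.\tag{4}$$

*Non-edges.* Let $u\not\sim v$. We show that no $K$ containing $K_0=N(u)$ fires. Suppose $\hat P_x\ge p_*/(2\Lambda)$ for some $\sigma$ and $x\in\{\pm M\}$. Then $q_x\ge p_*/(4\Lambda^2)$.

By Proposition 2(a) and (3), each of $q_{x-2M},q_x,q_{x+2M}$ is at least $2\Lambda\varepsilon$. By (4), each is therefore estimated within a factor $2\Lambda$. Since $q_{x-2M}q_{x+2M}=q_x^2$,
$$\hat P_{x-2M}\hat P_{x+2M}\ge(2\Lambda)^{-4}\hat P_x^{\,2}=16e^{-\lambda M}\hat P_x^{\,2}.$$
The test does not fire.

*Edges.* Let $u\sim v$. Given $K_0$, take $K=K_0\cup(N(u)\setminus\{v\})$, and take $\sigma$ from Proposition 3. There are two cases.

- If $q_M\le e^{2cM}q_{-M}$, set $x=-M$, $a=e^{-2(c+\lambda)M}$ and $b=e^{2cM}$.
- Otherwise set $x=M$, $a=e^{-2cM}$ and $b=e^{2(c-\lambda)M}$.

In both cases, Proposition 2(b) and $|c|\le\Delta-1$ give
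$$q_{x-2M}\le aq_x,\qquad q_{x+2M}\le bq_x,\qquad ab=e^{-2\lambda M},\qquad a,b\ge e^{-2\Delta M}.$$
Also $q_x\ge e^{-2\Delta M}\max\{q_{-M},q_M\}\ge p_*$. Then (3) and (4) give
$$\hat P_x\ge\frac{q_x}{2\Lambda},\qquad\hat P_{x-2M}\le2\Lambda aq_x,\qquad\hat P_{x+2M}\le2\Lambda bq_x.$$
Hence $\hat P_x\ge p_*/(2\Lambda)$ and
$$\hat P_{x-2M}\hat P_{x+2M}\le(2\Lambda)^4e^{-2\lambda M}\hat P_x^{\,2}\le e^{-\lambda M}\hat P_x^{\,2}.$$
The test fires. ∎

## C Reduction: proof

**Proof (Proposition 1):** *Offsets.* Jensen's inequality gives $\mathbb E|\xi_w|\le B$. For $w\sim u$, (2) then gives
$$\mathbb E|Y_w-Y_u-(o_w-o_u)|\le\frac1\lambda+2B=\frac{B'}4.$$
By Markov's inequality, each sample is within $B'$ of $o_w-o_u$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-m'/8}$. Assume this holds for all ordered edges.

*Added noise.* Up to the common shift $t_0+o_u$, we have $Y^u_w=X_w+\xi_w+r_w$ with constants $|r_w|\le B'$. Let $S$ be the set of coordinates on which $Q$ depends, and put $R=\theta\sum_{w\in S}(|\xi_w|+B')$.

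Shifting the Laplace density by $a$ changes it pointwise by a factor between $e^{-\theta|a|}$ and $e^{\theta|a|}$. As $Z$ is independent of $(T,\xi)$,
$$e^{-R}\,\mathbb P[X\in Q\mid T]\le\mathbb P[Y^u\in Q\mid T,\xi]\le e^{R}\,\mathbb P[X\in Q\mid T].$$
Since $\theta|S|\le\kappa$, convexity gives
$$\mathbb E[e^R\mid T]\le e^{\kappa B'}\frac1{|S|}\sum_{w\in S}\mathbb E\big[e^{\kappa|\xi_w|}\mid T\big]\le\Lambda.$$
Jensen's inequality then gives $\mathbb E[e^{-R}\mid T]\ge\Lambda^{-1}$. Taking expectations finishes the proof. ∎

## D Gap test: proofs

**Proof (Proposition 2):** Normalize $T_v=0$. On the event defining $q_x$,
$$|T_u-X_v|\le3M+1+M/4\le3.5M,$$
whereas every $w\in N(u)\setminus\{v\}$ has $\sigma_w(T_w-X_v)>3.75M$. So $w$ is infected after $u$ if $\sigma_w=1$, and before $u$ if $\sigma_w=-1$. With sums over $w\in N(u)\setminus\{v\}$, let
$$c=\sum_{\sigma_w=1}\lambda_{uw}-\sum_{\sigma_w=-1}\lambda_{wu}.$$

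Consider the map that increases $t_u$ by $2M$ and fixes the other times and all the $Z_w$. It carries the event defining $q_x$ onto the event defining $q_{x+2M}$.

If $u\not\sim v$, the map changes no indicator in (1). It multiplies the exponential factor by $e^{2cM}$. This proves (a).

If $u\sim v$, then $e_v=0$, so $|T_u-T_v-x|\le1+M/2<M$. Thus $T_u-T_v$ has the sign of $x$. The moves from $-3M$ to $-M$ and from $M$ to $3M$ again change no indicator. The edge $uv$ contributes the extra factor $e^{2\lambda_{uv}M}$ in the first move and $e^{-2\lambda_{vu}M}$ in the second. This proves (b). ∎

**Proof (Proposition 3):** Let $a$ be the first infected vertex of $N[u]\cup N[v]$, and let $\tau=T_a$. We choose target times $t_u^*,t_v^*$ that are $M$ apart, and prescribe arrows to meet them.

*Case $a\notin\{u,v\}$.* Choose $t_v^*\in\{\tau+11jM:1\le j\le2\Delta+1\}$ so that
$$|T_w+e_w-t_v^*|>5M\tag{5}$$
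for every $w\in K$ infected by time $\tau$. This is possible because each such $w$ excludes at most one $j$.

Write $\{y,y'\}=\{u,v\}$ with $a\sim y$, and define $t_u^*$ by $t^*_{y'}=t^*_y+M$. Forbid arrows into $y$ during $(\tau,t_y^*)$ and into $y'$ during $(\tau,t^*_{y'})$. Require an arrow $a\to y$ during $[t^*_y,t^*_y+\frac14]$ and an arrow $y\to y'$ during $[t^*_{y'},t^*_{y'}+\frac14]$.

*Case $a\in\{u,v\}$.* Then $a$ is the source, and no vertex of $K$ is infected at time $\tau=0$. Take $y=a$, $t^*_y=0$ and $t^*_{y'}=M$, and impose only the requirements on $y'$.

In both cases, for each $w\in K$ uninfected at time $\tau$, forbid arrows into $w$ at the later times that would violate (5). The forbidden intervals have total length at most
$$20\Delta M+2\big(11(2\Delta+1)+1\big)M\le76\Delta M.$$
By Lemma 1, all requirements hold with probability at least $(\lambda/5)^2e^{-76\Delta^2M}$. Independently, with probability at least $1/2$, we have $|Z_w|\le1/4$ for all $w\in K\cup\{u,v\}$.

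On these events, $X_u-X_v$ is within $3/4$ of $M$ or of $-M$. Also $|X_w-X_v|>5M-3/4>4M$ for all $w\in K$. So the event defining $q_x$ holds for one of at most $2\cdot4^\Delta$ choices of $x\in\{\pm M\}$ and $\sigma$. Some choice therefore has
$$q_x\ge\frac{\lambda^2}{100\cdot4^\Delta}\,e^{-76\Delta^2M}\ge e^{-78\Delta^2M},$$
where we used $M\ge\max\{4,1/\lambda\}$. ∎

## E Arbitrary tails: proofs

Set $D=30$, $k=31\Delta$ and $\gamma=1/20$. In this appendix, $c$ and $C$ denote positive constants depending only on $\Delta$ and $\lambda$.

### E.1 High-frequency expansion

For a connected set $A$, let $T^A$ be the cascade in which all of $A$ is infected as soon as one of its vertices is. This is a cascade on the graph with $A$ contracted and parallel rates added. Its density $p^A$ has the form (1), and (2) still holds.

For a shortest path $P=(u=w_0,\dots,w_d=v)$, let $W_{P,r}$ be the product of the rates of its edges, oriented away from $w_r$. We say that $P$ is *entered at* $w_r$ if $w_r$ is the vertex whose infection triggers that of $P$. Summing over all shortest paths from $u$ to $v$, define the signed measure
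$$\mu(f)=\sum_P\sum_{r=0}^d(-1)^rW_{P,r}\,\mathbb E\big[f(T^P);\ P\text{ is entered at }w_r\big].\tag{6}$$
Its total variation is at most $\Delta^d$.

**Lemma 2 (Expansion).** *Let $u\ne v$, $d=d(u,v)$ and $\omega\ge1$. Let $f$ be smooth and translation-invariant, with all partial derivatives of orders $0$ to $D+1$ bounded by $L$. Then*
$$\mathbb E\big[e^{i\omega(T_v-T_u)}f(T)\big]=\begin{cases}(i/\omega)^d\mu(f)+O(L\omega^{-d-1}),&d\le D,\\ O(L\omega^{-D}),&d>D.\end{cases}$$
*The implied constants depend only on $\Delta$.*

**Proof:** Normalize $t_u=0$. For a connected set $A\ni v$, let $H_A$ be the space of time vectors that take a common value $t_A$ on $A$. For a linear order $\prec$ on $A$, let $p^\prec$ be the function (1) on $H_A$, with ties in $A$ broken by $\prec$.

The first vertex of $A$ in this order receives hazard only from outside $A$, and every $h_y$ is at most $\Delta$. Comparing (1) term by term gives $p^\prec\le\Delta^{|A|-1}p^A$. Hence
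$$\int_{H_A}p^\prec\le\Delta^{|A|-1}.\tag{7}$$

A *term with cluster $A$* is an integral
$$\int_{H_A}e^{i\omega t_A}\,g\cdot\partial f\cdot p^\prec.$$
Here $\partial f$ is $f$ or one of its partial derivatives. The function $g$ is bounded and depends only on the signs of $t_x-t_y$ over edges $xy$ not inside $A$. The expectation in the lemma is a term with cluster $\{v\}$.

Suppose $u\notin A$. Fix the coordinates outside $A$, which are distinct almost everywhere, and view $F=g\cdot\partial f\cdot p^\prec$ as a function of $s=t_A$. It is smooth except at the times $t_w$ of vertices $w\notin A$ adjacent to $A$. It decays exponentially as $s\to\pm\infty$, since some edge leaves $A$. Integration by parts gives
$$\int e^{i\omega s}F(s)\,ds=\frac i\omega\Big(\int e^{i\omega s}F'(s)\,ds+\sum_we^{i\omega t_w}\big[F(t_w+)-F(t_w-)\big]\Big).$$

Between jumps, differentiating $p^\prec$ multiplies it by a function of the edge signs that is bounded by $\Delta|A|$. The two limits at $t_w$ correspond to placing $w$ first or last in the order. So each term equals $i/\omega$ times a sum of boundedly many terms. Each new cluster is either $A$ or $A$ with one neighbor added.

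We repeat this $\min\{d,D\}$ times, which is possible because no cluster reaches $u$ in fewer than $d$ steps. If $d>D$, the claim follows from (7).

If $d\le D$, the terms whose clusters still omit $u$ can be integrated once more, and they contribute $O(L\omega^{-d-1})$. The remaining terms took a jump at every step, along a shortest path $P$. Since $P$ is an induced path, $p^\prec$ depends only on the orientations $\eta\in\{\pm1\}^d$ of its edges. Write it as $p^\eta$, with $\eta_j=1$ when $w_{j-1}$ precedes $w_j$. The contribution of $P$ is
$$\Big(\frac i\omega\Big)^d\int_{H_P}f\sum_\eta\eta_1\cdots\eta_d\;p^\eta .$$

Expand the factors $h_y$, $y\in P$, so that each non-source vertex of $P$ chooses a parent. A product cancels in the sum over $\eta$ if some edge of $P$ is not chosen. It is zero if an edge is chosen in both directions. In a surviving product, $d$ vertices choose the $d$ edges. The remaining vertex $w_r$ is the source or has a parent outside $P$.

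The edges then point away from $w_r$, which gives the factor $(-1)^rW_{P,r}$. What remains is the part of $p^P$ in which $P$ is entered at $w_r$. Summing over $r$ and $P$ gives (6). ∎

### E.2 The leading term does not cancel

For a vector $\eta$ supported outside $\{u,v\}$, let
$$\hat\mu(\eta)=\mu\Big(\exp\Big(i\sum_y\eta_y(t_y-t_u)\Big)\Big).$$

**Lemma 3 (Fixing the route).** *Under the hypotheses of Theorem 2, there are constants $R,C_1,J_0\ge1$, depending only on $\Delta$ and $\lambda$, with the following property. For each integer $J\ge J_0$ there is $c_J=c_J(\Delta,\lambda)>0$ such that, whenever $1\le d(u,v)\le D$, all but at most $C_1$ points $z\in J^{-1}\mathbb Z\cap[-1,1]$ admit a vector $\eta$ with $|\hat\mu(\eta)|\ge c_J$ and*
$$\eta\in(J^{-1}\mathbb Z)^{V\setminus\{u,v\}},\qquad|\mathrm{supp}\,\eta|\le k,\qquad\|\eta\|_\infty\le R,\qquad\sum_y\eta_y=z.\tag{8}$$

**Proof:** *An event with one route and one sign.* Fix a shortest path $P$ from $u$ to $v$. Let $K$ be the set of vertices outside $P$ that are adjacent to it, so $|K|\le k$. The source lies outside $P$ with probability at least $1-31/100$. Hence some $x\in K$ is the first infected vertex of $P\cup K$ with probability at least $1/(2k)$.

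Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[1/2,4]$ and equals $1$ on $[1,3]$. Let
$$f(t)=\chi(t_u-t_x)\prod_{y\in K\setminus\{x\}}\chi(t_y-t_u).$$
Every other shortest path $P'$ from $u$ to $v$ contains a vertex of $K$. That vertex is infected together with $u$ in $T^{P'}$, so $f(T^{P'})=0$.

If $f(T^P)\ne0$, then $x$ is the only vertex of $K$ infected before $P$. So $P$ is entered at a neighbor of $x$. Two neighbors $w_r,w_{r'}$ of $x$ satisfy $|r-r'|\le2$ because $P$ is shortest, and $|r-r'|\ne1$ because $G$ has no triangle. All nonzero terms of (6) therefore have the same sign, and
$$|\mu(f)|\ge\lambda^D\,\mathbb Ef(T^P).$$

On the event that $x$ is first, let $\tau=T_x$ and prescribe the following:

- no arrow into $P$ during $(\tau,\tau+1)$, and an arrow from $x$ into $P$ during $[\tau+1,\tau+2]$;
- for each $y\in K\setminus\{x\}$, no arrow into $y$ during $(\tau,\tau+3)$, and an arrow from $P$ into $y$ during $[\tau+3,\tau+4]$.

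These force $f(T^P)=1$. By Lemma 1, $|\mu(f)|\ge c$.

*One frequency.* As a function of the differences $t_y-t_u$, $y\in K$, the function $f$ belongs to a fixed finite family of Schwartz functions. Fourier inversion and the bound $|\hat\mu|\le\Delta^D$ give a vector $\eta^*$, supported on $K$, with $\|\eta^*\|_\infty\le C$ and $|\hat\mu(\eta^*)|\ge c$.

Each $y\in K$ is within distance $31$ of $u$. By (2) and Hölder's inequality, $\mathbb E\exp(\lambda|t_y-t_u|/62)\le2$ under each contracted cascade in (6). So $\hat\mu$ is $C$-Lipschitz on vectors supported on $K$. For $J\ge J_0$ we may thus round $\eta^*$ to the grid, at the cost of halving $c$.

*Most frequencies.* Let $\mathbf 1_x$ be the unit vector at $x$, and set
$$F(z)=\hat\mu\Big(\eta^*+\Big(z-\sum_y\eta_y^*\Big)\mathbf 1_x\Big).$$
This function is analytic and bounded by $C$ on the strip $|\mathrm{Im}\,z|<\lambda/62$. It satisfies $\max_{[-C,C]}|F|\ge c$.

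By Montel's theorem, the functions with these properties form a compact family. The family does not depend on $J$ and does not contain zero. By Hurwitz's theorem, its members have at most $C_1$ zeros in $[-1,1]$, for some $C_1$.

If no suitable $c_J$ existed for some $J$, a limit of members of the family would vanish at more than $C_1$ points of the finite grid. This is impossible. Finally, take $R$ large enough to bound the arguments of $\hat\mu$ above for $|z|\le1$. ∎

### E.3 A Farris transform of the graph metric

Fix $J\ge J_0$ with $J>C_1(\Delta^5+2)$, and a large frequency $\omega$. A *probe at $u$* is a pair $\alpha=(u,j)$ with $1\le j\le J$. Its frequency and attenuation are
$$\omega_\alpha=\omega+\frac jJ,\qquad a_\alpha=|\mathbb Ee^{i\omega_\alpha\xi_u}|.$$
Define $s_\alpha$ by $a_\alpha=\omega^{-s_\alpha}$. For probes $\alpha$ at $u$ and $\beta$ at $v\ne u$, let
$$S(\alpha,\beta)=\max_\eta\Big|\mathbb E\exp\Big(i\Big(\omega_\beta Y_v-\omega_\alpha Y_u+\sum_y\eta_yY_y\Big)\Big)\Big|,$$
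where $\eta$ ranges over (8) with $z=\omega_\alpha-\omega_\beta$. Complex conjugation shows that $S$ is symmetric.

Let $\hat S$ be its empirical version. Put $\varepsilon=\rho(\omega+1)^2\omega^{-D-1}$ and
$$\hat d(\alpha,\beta)=-\frac{\log\max\{\hat S(\alpha,\beta),\varepsilon\}}{\log\omega}.$$

For each pair of vertices at distance at most $D$, fix an ordering $(u,v)$. Call a pair of probes at $u$ and $v$ *good* unless $\omega_\alpha-\omega_\beta$ is one of the exceptional points of Lemma 3. Each probe has at most $C_1$ bad partners at each vertex within distance $D$. The algorithm does not know which pairs are good.

**Lemma 4 (Estimated distances).** *For a suitable $\omega=\omega(\Delta,\lambda,\rho)$ and $m\ge C(\Delta,\lambda,\rho)\log(n/\delta)$, the following hold with probability at least $1-\delta$:*
$$\hat d(\alpha,\beta)-s_\alpha-s_\beta\ \ge\ \min\{d(u,v),D\}-\gamma\quad\text{for all pairs},\tag{9}$$
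$$\hat d(\alpha,\beta)-s_\alpha-s_\beta\ \le\ d(u,v)+\gamma\quad\text{for good pairs}.\tag{10}$$

**Proof:** There are at most $Cn^{k+2}$ expectations, each of a variable of modulus one. By Hoeffding's inequality, we may assume that $|\hat S-S|\le\varepsilon$ throughout. Note that $\varepsilon\le a_\alpha a_\beta\omega^{-D-1}$.

The frequencies sum to zero, so $t_0$ cancels. The offsets change only the phase. By independence, the errors multiply the modulus by $a_\alpha a_\beta$ and by a further factor in $[\rho(R)^k,1]$. Apply Lemma 2 with
$$f(t)=\exp\Big(i\Big((\omega_\beta-\omega)t_v-(\omega_\alpha-\omega)t_u+\sum_y\eta_yt_y\Big)\Big).$$
Its derivatives are bounded independently of $\omega$. Since $t_u=t_v$ under $\mu$, we have $\mu(f)=\hat\mu(\eta)$.

Writing $d=d(u,v)$, we obtain $S\le Ca_\alpha a_\beta\omega^{-\min\{d,D\}}$ for all pairs. For good pairs, Lemma 3 also gives
$$S\ge a_\alpha a_\beta\,\rho(R)^k\,(c_J-C/\omega)\,\omega^{-d}.$$
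Choose $\omega$ large enough that $\omega^\gamma$ absorbs these constants and the sampling error. ∎

### E.4 Proof of Theorem 2

Assume (9) and (10). Let $(z_\alpha)$ be an optimal solution of the linear program
$$\text{maximize }\sum_\alpha z_\alpha\quad\text{subject to}\quad z_\alpha+z_\beta\le\hat d(\alpha,\beta)\ \text{ for all probes at distinct vertices.}$$
The program is feasible, and summing the constraints shows that it is bounded.

**Lemma 5 (Rough calibration).** *We have $|z_\alpha-s_\alpha|\le3$ for every probe $\alpha$.*

**Proof:** Write $\zeta=z-s$. Let $t=\zeta_\alpha$ be its maximum, with $\alpha$ a probe at $u$, and suppose $t>3$.

Choose two vertices other than $u$ within distance $2$ of it. Let $\mathcal A$ be the set of probes at these vertices that are good with $\alpha$. Then $|\mathcal A|\ge2J-2C_1$. By feasibility and (10), $\zeta\le2+\gamma-t<0$ on $\mathcal A$.

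Let $\mathcal B$ be the set of probes that share a tight constraint with a member of $\mathcal A$. Suppose $\beta\in\mathcal B$ is at $w$ and its partner in $\mathcal A$ is at $y$. By (9),
$$t\ge\zeta_\beta\ge\min\{d(w,y),D\}-2-2\gamma+t.$$
Thus $d(w,y)\le2$, so $d(w,u)\le4$. Also $\zeta_\beta\ge t-1-2\gamma>0$, so $\mathcal A$ and $\mathcal B$ are disjoint.

We have $\zeta_\alpha+\zeta_\beta>4+\gamma$. By feasibility and (10), either $w=u$ or $(\alpha,\beta)$ is bad. Hence
$$|\mathcal B|\le J+C_1\Delta^5<|\mathcal A|.$$
Raising $z$ slightly on $\mathcal A$ and lowering it by the same amount on $\mathcal B$ preserves feasibility and increases the objective. This contradiction shows that $t\le3$.

At an optimum every probe lies in a tight constraint. So (9) gives $\zeta\ge1-\gamma-3\ge-3$ everywhere. ∎

**Proof (Theorem 2):** *Nearby pairs.* Call distinct vertices *close* if $\hat d(\alpha,\beta)-z_\alpha-z_\beta\le9$ for some probes at them. By (9), (10) and Lemma 5, vertices within distance $2$ are close, and close vertices are within distance $15$.

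*Sharp calibration.* Take a probe $\alpha$ at $v$ and distinct vertices $x,y$ close to $v$. Let $g_\alpha(x,y)$ be the median of
$$\tfrac12\big(\hat d(\alpha,\beta)+\hat d(\alpha,\beta')-\hat d(\beta,\beta')\big)$$
over all probes $\beta$ at $x$ and $\beta'$ at $y$. All three distances are at most $D$. At most a fraction $3C_1/J<1/2$ of the choices involve a bad pair. So $g_\alpha(x,y)$ is within $3\gamma/2$ of $s_\alpha+(x|y)_v$, where
$$(x|y)_v=\tfrac12\big(d(v,x)+d(v,y)-d(x,y)\big)\ge0$$
is the Gromov product.

If $v$ is not a leaf, any two of its neighbors are nonadjacent and give $(x|y)_v=0$. If $v$ is a leaf, then $(x|y)_v\ge1$ always. Equality holds when $x$ is its neighbor and $d(v,y)=2$.

Let $\ell_v=1$ for leaves and $\ell_v=0$ otherwise, and set $\hat s_\alpha=\min_{x,y}g_\alpha(x,y)$. We have shown that
$$|\hat s_\alpha-s_\alpha-\ell_v|\le3\gamma/2.$$

*Reading off the graph.* For close $u,v$, minimize $\hat d(\alpha,\beta)-\hat s_\alpha-\hat s_\beta$ over their probes. The result is within $4\gamma=1/5$ of $d(u,v)-\ell_u-\ell_v$, so rounding recovers this integer. It equals the distance between the centers of the clusters of $u$ and $v$.

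Two vertices therefore share a cluster exactly when they are close and the integer is $0$. Two clusters are adjacent exactly when some close pair of their members gives $1$. All steps take time $n^{O(\Delta)}m$. ∎

## F Lower bounds: proof

**Proof (Theorem 3):** With unit rates, $T_v$ can be realized as the distance from the source to $v$ under independent rate-one exponential edge lengths.

(a) Let $L=\lfloor n/(\Delta-1)\rfloor$. Take a path on $n-L(\Delta-2)$ vertices, with the source at one end. Extend each of its first $L$ vertices $c_i$ to a clique of size $\Delta-1$, using new vertices. In each clique, mark one edge between two new vertices and delete it according to an independent fair coin. The graph is connected and has maximum degree at most $\Delta$.

Call clique $i$ *quiet* in a cascade if all its vertices are within distance $B$ of $c_i$ without using the marked edge. In a quiet clique, report $T_{c_i}$ for every vertex. Elsewhere report the true time. Then $|\xi_v|\le B$.

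Each new vertex is joined to $c_i$ by an edge and by at least $\Delta-4$ further edge-disjoint two-step paths that avoid the marked edge. Since $B\ge3$, the probability that a clique is not quiet is
$$q\le(\Delta-2)e^{-B}\big((1+B)e^{-B}\big)^{\Delta-4}\le(\Delta-2)e^{-(\Delta-2)B/2}\le e^{-\Delta B/8}.$$
In particular $q<1/2$. Each clique is therefore quiet in all $m$ cascades with probability $(1-q)^m\ge e^{-2qm}\ge n^{-1/2}$, independently of the others.

The number $U$ of such cliques tends to infinity in probability. Given all edge lengths and the other coins, the coins of these $U$ cliques do not affect the data. Any estimator thus succeeds with probability at most $\mathbb E\,2^{-U}\to0$.

(b) Let $u$ be the center. Every vertex $w$ of the cluster has $Y_w=t_0+T_u+E_w$, where $E_u=\xi_u$ and $E_w$ is the length of the edge $uw$ for a leaf $w$. The $E_w$ are i.i.d. and independent of $T_u$ and of all times outside the cluster. The law of the data is therefore invariant under permutations of the cluster's labels. ∎
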